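\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\PP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\ord}{ord}

\title[Boussinesq-like systems with one control]{One scalar control for coupled systems of the Boussinesq kind: local exact controllability to generic trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Navier--Stokes equations in a smooth bounded domain of dimension two or three, coupled with any number of convection--diffusion equations. The buoyancy and reaction terms are real-analytic, globally Lipschitz and zero at the origin. The control is one scalar function supported in an arbitrary open set. Under an algebraic condition on the couplings, we prove local exact controllability to every trajectory that does not satisfy a certain additional differential equation in the control region. This covers the strong trajectories issued from an open dense set of data. If the algebraic condition fails, controllability fails for every strong trajectory. For a fluid carrying heat and one solute, with linear buoyancy and no reaction, we give an explicit condition on the target concentration under which a heat source suffices. Examples show that some targets have to be excluded.
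\end{abstract}

\maketitle

\section{Introduction}

Throughout, $\Omega\subset\R^N$ ($N=2$ or $3$) is a bounded connected open set of class $C^\infty$, $\cO\subset\Omega$ is any nonempty open set and $T>0$. We put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The norm of $L^2(\Omega)$ is written $\|\cdot\|$.

The system under study is
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla p=F(u)+a\,w1_\cO,\quad\nabla\cdot y=0&\text{in }Q,\\[2pt]
u_t-\Lambda\Delta u+(y\cdot\nabla)u=f(u)+b\,w1_\cO&\text{in }Q,\\[2pt]
y=0,\quad u=0&\text{on }\Sigma,\\[2pt]
(y,u)(\cdot,0)=U_0&\text{in }\Omega.
\end{array}\right.
\end{equation}
Here $y$ is the velocity, $p$ is the pressure, and $u=(u_1,\dots,u_m)$ collects the temperature and the concentrations of several solutes. The viscosity $\nu$ and the entries of $\Lambda=\mathrm{diag}(\kappa_1,\dots,\kappa_m)$ are positive. The vectors $a\in\R^N$ and $b\in\R^m$ are fixed, so that the only control is the \emph{scalar} function $w$. We assume that
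\begin{equation}\label{hyp}
\begin{array}{l}
F:\R^m\to\R^N\text{ and }f:\R^m\to\R^m\text{ are real-analytic,}\\
F'\text{ and }f'\text{ are bounded},\quad F(0)=0,\quad f(0)=0.
\end{array}
\end{equation}

Let $\mathbf H$ and $\mathbf V$ be the closures in $L^2$ and $H^1$ of the divergence-free test fields, and set
\[
\cH=\mathbf H\times L^2(\Omega)^m,\qquad\cV=\mathbf V\times H^1_0(\Omega)^m.
\]
A \emph{state} is a weak solution $U=(y,u)\in C_w([0,T];\cH)\cap L^2(0,T;\cV)$ whose velocity satisfies the energy inequality on each interval $[0,t]$. A \emph{trajectory} is a state $\overline U=(\overline y,\overline u)$ with $w=0$ that belongs to $L^4(0,T;L^6(\Omega))$; bounded solutions are thus included. It is \emph{strong} if it belongs to $C([0,T];\cV)\cap L^2(0,T;H^2)$. Each $\overline U_0\in\cV$ generates a strong trajectory for all $T$ below a maximal time $T_*(\overline U_0)$, which is infinite if $N=2$.

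We call a trajectory \emph{controllable} if there is $\delta>0$ such that, for every $U_0\in\cH$ with $\|U_0-\overline U_0\|\le\delta$, some $w\in L^2(\cO\times(0,T))$ and some associated state satisfy
\[
y(\cdot,T)=\overline y(\cdot,T),\qquad u(\cdot,T)=\overline u(\cdot,T).
\]

Local exact controllability to trajectories was proved in \cite{FGIP1,Gu} with controls in all the equations, and in \cite{FGIP2} with fewer controls under a geometric condition on $\cO$. Our starting point is the work of Fern\'andez-Cara and Souza \cite{FS} on the case $m=2$, with unit viscosity and diffusivities. They need $N$ scalar controls, or two if $N=3$, $F$ is linear, $f=0$ and $\cO$ reaches the boundary in a suitable way. In \cite[Section~6]{FS} they ask whether one control can be enough when $N=2$, whether the mechanical control can be removed for nonlinear $F$, and whether two controls can suffice when $m=3$.

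For the usual Boussinesq system, arbitrary control regions and $N-1$ controls are treated in \cite{Ca,HS}, for targets with zero velocity. For the Navier--Stokes equations alone, one scalar force gives local null controllability \cite{CL}. It even gives global controllability to trajectories, by a recent theorem of Liao, L\"u, Wang and Zhang, of which \cite[Theorem~1.5]{HLZZ} contains another proof. In all these results, each transported scalar has a control of its own. A scalar equation is controlled through its drift in \cite{DL2}, but there the drift is itself the control.

We will see that, for generic targets, the number of controls need not grow with $m$. Let $E$ be the smallest subspace of $\R^m$ that contains $b$ and is invariant under $\Lambda$ and under all the matrices $f'(s)$, $s\in\R^m$. The relevant condition is
\begin{equation}\label{H}
a\neq0,\qquad\text{or}\qquad F'(s)E\ne\{0\}\ \text{ for some }s\in\R^m.
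\end{equation}
It holds for a force of any fixed direction, even if the scalars are passive. It also holds for a heat source ($a=0$, $b=e_1$) as soon as $F$ depends on $u_1$.

Let $\mathcal R$ be the ring of polynomials in the spatial derivatives
\[
\partial^\beta y_i\quad(1\le i<N,\ |\beta|\ge0),\qquad\partial^\beta u_j\quad(1\le j\le m,\ |\beta|\ge1),
\]
regarded as indeterminates, whose coefficients are real-analytic functions of $u\in\R^m$. It is an integral domain. For $P\in\mathcal R$ and a smooth $U$, we write $P[U]$ for the function obtained by substitution. Our main result is the following.

\begin{theorem}\label{t1}
Assume \eqref{hyp} and \eqref{H}. There is a nonzero $P\in\mathcal R$, independent of $\Omega$, $\cO$ and $T$, with these properties.
\begin{enumerate}
\item[(i)] Every trajectory such that $P[\overline U]\not\equiv0$ in $\cO\times(0,T)$ is controllable.
\item[(ii)] The data $\overline U_0\in\cV$ for which $P[\overline U]\not\equiv0$ in $\cO\times(0,\min\{T,T_*(\overline U_0)\})$ form an open dense subset of $\cV$.
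\end{enumerate}
In particular, for $\overline U_0$ in a dense $G_\delta$ subset of $\cV$, the trajectory is controllable for every $\cO$ and every $T<T_*(\overline U_0)$.
\end{theorem}

For analytic couplings and generic targets, the three questions in \cite{FS} therefore have a positive answer, with one control in each case.

The proof does not compute $P$. Our second result gives an explicit condition for the system of \cite[Theorem~1.1]{FS}, controlled by the heat source only:
\begin{equation}\label{lin}
u=(\theta,c),\quad F=\theta e_N+c\,h\ \ (h\in\R^N),\quad f=0,\quad a=0,\quad b=(1,0).
\end{equation}
Where $\partial_N\overline c\ne0$, the commuting vector fields
\[
X_i=\partial_i-\frac{\partial_i\overline c}{\partial_N\overline c}\,\partial_N\qquad(1\le i<N)
\]
are tangent to the level sets of $\overline c(\cdot,t)$. For $\beta\in\mathbb N^{N-1}$, put $X^\beta=\prod_iX_i^{\beta_i}$.

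\begin{theorem}\label{t2}
Assume \eqref{lin} and let $\overline U$ be a trajectory. Suppose that, at some point of $\cO\times(0,T)$, one has $\partial_N\overline c\neq0$ and
\begin{equation}\label{expl}
X^\beta(\Delta\overline c)\,X^{\beta'}(|\nabla\overline c|^2)-X^{\beta'}(\Delta\overline c)\,X^\beta(|\nabla\overline c|^2)\ne0
\end{equation}
for some $\beta,\beta'$ with $|\beta|,|\beta'|\ge N-1$. Then $\overline U$ is controllable.
\end{theorem}

This condition does not involve $\overline y$, $\overline\theta$ or $h$. If $\overline U_0\in\cV\cap H^2$ is smooth near $x^0\in\cO$, it is enough to check it for $\overline c_0$ at $x^0$; see (R3) below. For instance, it holds if $\overline c_0=x_N+x_1^5$ near a point with $x^0_1\ne0$.

The last result shows that \eqref{H} is necessary, and that one control cannot in general serve for all trajectories.

\begin{theorem}\label{t3}
Assume \eqref{hyp}.
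\begin{enumerate}
\item[(i)] If \eqref{H} fails, no strong trajectory is controllable.
\item[(ii)] Let $m\ge2$, $f=0$ and $\kappa_1=\kappa_2$. Given any $(a,b)$, choose a unit vector $e\in\mathrm{span}\{e_1,e_2\}$ with $e\cdot b=0$. Then no trajectory with $e\cdot\overline u_0=0$ is controllable.
\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{t1} uses algebraic solvability, a notion due to Gromov \cite[Section~2.3.8]{Gr} and applied to controllability in \cite{CL,DL1}. The new ingredient is Lemma~\ref{alg}, which avoids any explicit elimination. We differentiate the overdetermined adjoint system with respect to the trajectory, and use the fact that a forward and a backward parabolic symbol have no common eigenvalue. The differentiation is done with K\"ahler differentials \cite{Jo}, a familiar tool in Fliess's approach to finite-dimensional control; see \cite{JDF}. For Theorem~\ref{t2} we also borrow the oscillating controls of \cite[Section~3.1]{HLZZ}.

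Section~\ref{s2} contains the analytic tools. Theorems~\ref{t1}, \ref{t2} and \ref{t3} are proved in Sections~\ref{s3}, \ref{s4} and \ref{s5}. Section~\ref{s6} gathers comments and questions, and the Appendix proves the observability estimate stated in Section~\ref{s2}.

\section{Some preliminary results}\label{s2}

We use the following standard facts. They are proved as for the Navier--Stokes equations \cite{Se,Te}, since $F$ and $f$ are smooth and globally Lipschitz.
\begin{enumerate}
\item[(R1)] Trajectories are smooth in $\overline\Omega\times(0,T]$. The function $T_*$ is lower semicontinuous on $\cV$. For $0<t<T_*$, $\overline U(t)\in C^k(\overline\Omega)$ depends continuously on $\overline U_0\in\cV$.
\item[(R2)] States exist for all data in $\cH$. If $U$ is a state with $w=0$ and $\overline U$ is a trajectory, then $\|U-\overline U\|_{L^\infty(\cH)\cap L^2(\cV)}\le C\|U_0-\overline U_0\|$.
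\item[(R3)] If $\overline U_0\in\cV\cap H^2$ is smooth near $x^0\in\Omega$, all spatial derivatives of $\overline U$ are continuous near $(x^0,0)$.
\end{enumerate}
Concerning (R2), note that $y\cdot\nabla u_j\in L^1(Q)$. The scalar equations can therefore be tested with truncations, and they satisfy the energy identity. For (R3), the solution is bounded for small times, and one iterates the local energy estimates for the heat equations satisfied by the vorticity and by $\overline u$.

Fix a trajectory. The difference $\Xi=(v,z)=U-\overline U$ solves
\begin{equation}\label{linsys}
\left\{\begin{array}{l}
v_t-\nu\Delta v+(\overline y\cdot\nabla)v+(v\cdot\nabla)\overline y+\nabla q=F'(\overline u)z+G_1,\quad\nabla\cdot v=0,\\[2pt]
z_t-\Lambda\Delta z+(\overline y\cdot\nabla)z+(v\cdot\nabla)\overline u=f'(\overline u)z+G_2,
\end{array}\right.
\end{equation}
with zero boundary values and $G=(a,b)w1_\cO+\cN(\Xi)$, where
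\[
\cN(\Xi)=-(v\cdot\nabla)\Xi+(F,f)(\overline u+z)-(F,f)(\overline u)-(F,f)'(\overline u)z.
\]
For an interval $I=(t_0,t_0+\tau)$, let $\cE(I)=C(\overline I;\cV)\cap L^2(I;H^2)$. Uniformly for $I$ in a compact subset of $(0,T]$, we have
\begin{equation}\label{est}
\begin{aligned}
\|\Xi\|_{\cE(I)}&\le C\big(\|\Xi(t_0)\|_\cV+\|G\|_{L^2(\Omega\times I)}\big),\\
\|\cN(\Xi)-\cN(\Xi')\|_{L^2(\Omega\times I)}&\le C\big(\|\Xi\|_{\cE(I)}+\|\Xi'\|_{\cE(I)}\big)\|\Xi-\Xi'\|_{\cE(I)}.
\end{aligned}
\end{equation}
By contraction, small data in $\cV$ and small sources in $L^2$ produce a strong solution of the nonlinear problem, whose norm is at most a constant times theirs.

Put $k_j=\partial(F,f)/\partial s_j:\R^m\to\R^{N+m}$ and $D\varphi=\nabla\varphi+\nabla\varphi^{tr}$. The adjoint system, for $Z=(\varphi,\zeta)$ with zero boundary values, is
\begin{equation}\label{adj}
\left\{\begin{array}{l}
\varphi_t+\nu\Delta\varphi+(D\varphi)\overline y+\sum_j\overline u_j\nabla\zeta_j=\nabla\pi,\quad\nabla\cdot\varphi=0,\\[2pt]
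\zeta_{j,t}+\kappa_j\Delta\zeta_j+\overline y\cdot\nabla\zeta_j+k_j(\overline u)\cdot Z=0\quad(1\le j\le m).
\end{array}\right.
\end{equation}
It is linked to \eqref{linsys} by
\begin{equation}\label{dual}
(\Xi,Z)(t_0+\tau)=(\Xi,Z)(t_0)+\iint_{\Omega\times I}G\cdot Z.
\end{equation}
The vorticity $R_{il}=\partial_i\varphi_l-\partial_l\varphi_i$ satisfies
\begin{equation}\label{curl}
\begin{aligned}
(\partial_t+\nu\Delta+\overline y\cdot\nabla)R_{il}={}&\sum_k\big((D\varphi)_{ik}\partial_l\overline y_k-(D\varphi)_{lk}\partial_i\overline y_k\big)\\
&+\sum_j\big(\partial_l\overline u_j\,\partial_i\zeta_j-\partial_i\overline u_j\,\partial_l\zeta_j\big).
\end{aligned}
\end{equation}

From now on, $J\subset(0,T)$ is a compact interval of length at most one and $I\subset J$. The letter $K$ stands for various quantities $e^{C/\tau^8}$, with $C$ independent of $I$.

The energy estimate gives $\|Z(t)\|\le C\|Z(t')\|$ for $t\le t'$. If $\rho(t)$ vanishes to infinite order at $t_0+\tau$, then $\rho Z$ solves \eqref{adj} with the source $\rho'Z$. Regularity for the Stokes and heat equations yields, by induction on $k$,
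\begin{equation}\label{reg}
\sum_{j\le k}\|\partial_t^j(\rho Z)\|_{L^2(I;H^{2k-2j})}\le C_k\sum_{j\le k}\|\rho^{(j)}Z\|_{L^2(\Omega\times I)}.
\end{equation}
In particular, for each $k$,
\begin{equation}\label{smooth}
\|Z\|_{C^k(\overline\Omega\times[t_0,t_0+7\tau/8])}\le K\|Z(t_0+\tau)\|.
\end{equation}

In general $Z$ cannot be recovered by differentiating $a\cdot\varphi+b\cdot\zeta$, because constants and rigid motions may be unobserved local solutions of \eqref{adj}. We shall recover the following quantities instead. Let $(\ell_i)$ be a basis of the span of all the vectors $k_j(s)-k_j(0)$, and set
\[
Y^0=(\ell_i\cdot Z)_i,\qquad Y^1=\big(D\varphi,\ \nabla\zeta,\ (\nabla(k_j(0)\cdot Z))_j,\ \nabla Y^0\big),\qquad Y=(Y^0,Y^1).
\]
Each $\nabla(k_j(\overline u)\cdot Z)$ is a combination of the components of $Y$ with smooth coefficients. Also, $\nabla^2Z$ is a linear function of $\nabla Y$, because
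\begin{equation}\label{korn}
2\partial_i\partial_k\varphi_l=\partial_i(D\varphi)_{kl}+\partial_k(D\varphi)_{il}-\partial_l(D\varphi)_{ik}.
\end{equation}

The next estimate holds for every trajectory and is proved in the Appendix. For the Navier--Stokes equations alone, compare \cite[Lemma~2.1]{HLZZ}.

\begin{proposition}\label{obs}
Let $\omega\Subset\Omega$ be a ball. Every solution of \eqref{adj} that is smooth in $\overline\Omega\times\overline I$ satisfies
\[
\|Z(t_0)\|^2\le K\sum_{j\le3}\iint_{\omega\times I}|\nabla^jY|^2.
\]
\end{proposition}

Let $\cB$ be a matrix differential operator with constant coefficients. We say that \emph{$\cB Z$ determines $Y$ on $\omega\times J$} if there is a differential operator $\mathcal M$ in $(x,t)$, with coefficients smooth on $\overline\omega\times J$, such that $Y=\mathcal M\cB Z$ in $\omega\times I$ for all $I\subset J$ and all solutions of \eqref{adj} on $I$.

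\begin{lemma}\label{hb}
Let $\omega\Subset\omega_1\Subset\cO$ be balls, and suppose that $\cB Z$ determines $Y$ on $\omega\times J$. Fix an integer $l\ge0$ and $\mu>0$. For all $I\subset J$, $\Xi_0\in\cH$ and $\varepsilon>0$, there is a function $\eta$, supported in $\overline\omega_1\times[t_0+\tau/8,t_0+\tau/2]$, such that $\|\eta\|_{H^l(\R^{N+1})}\le K\varepsilon^{-\mu}\|\Xi_0\|$ and
\begin{equation}\label{approx}
\Big|(\Xi_0,Z(t_0))+\iint\eta\cdot\cB Z\Big|\le\varepsilon\|\Xi_0\|\,\|Z(t_0+\tau)\|
\end{equation}
for every solution of \eqref{adj} with $Z(t_0+\tau)\in\cH$.
\end{lemma}

\begin{proof}
Take a cut-off $\chi$ with the indicated support, equal to one on $\omega\times[t_0+\tau/4,t_0+3\tau/8]$, with derivatives bounded by powers of $1/\tau$. Proposition~\ref{obs}, applied on this last interval, gives $\|Z(t_0)\|\le K\|\chi\cB Z\|_{H^k}$ for a fixed $k\ge1$. Interpolate between $H^{-l}$ and $H^{k'}$, where $(k+l)/(k'+l)=\mu/(1+\mu)$. By \eqref{smooth} and Young's inequality,
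\[
\|Z(t_0)\|\le K\varepsilon^{-\mu}\|\chi\cB Z\|_{H^{-l}}+\varepsilon\|Z(t_0+\tau)\|.
\]
The right-hand side defines a norm on $H^{-l}\times\cH$. For this norm, the form $(\chi\cB Z,Z(t_0+\tau))\mapsto(\Xi_0,Z(t_0))$ is bounded by $\|\Xi_0\|$. By the Hahn--Banach theorem, it is represented by a pair $(\eta_1,\eta_2)\in H^l\times\cH$ with $\|\eta_1\|_{H^l}\le K\varepsilon^{-\mu}\|\Xi_0\|$ and $\|\eta_2\|\le\varepsilon\|\Xi_0\|$. Take $\eta=-\chi\eta_1$.
\end{proof}

Exact controllability will follow from a time iteration of the kind used in \cite{LTT,HS,HLZZ}. Set $\gamma=1/64$.

\begin{lemma}\label{iter}
Suppose that some $A>0$ has the following property. Whenever $I\subset J$, $0<r^\gamma\le e^{-A/\tau^8}$ and $\|\Xi_0\|_\cV\le r$, there are a control $w$ and a strong solution $\overline U+\Xi$ of the equations in \eqref{sys} on $I$ such that $\Xi(t_0)=\Xi_0$ and
\begin{equation}\label{step}
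\|w\|_{L^2(\cO\times I)}+\|\Xi\|_{\cE(I)}\le r^\gamma,\qquad\|\Xi(t_0+\tau)\|\le r^{1+2\gamma}.
\end{equation}
Then $\overline U$ is controllable.
\end{lemma}

\begin{proof}
We may enlarge $A$. After a step \eqref{step}, take $w=0$ during a further time $\tau$. The solution stays strong, with norm at most $Cr^\gamma$. By (R2), $\|\Xi\|_\cV\le C\tau^{-1/2}r^{1+2\gamma}$ at some time of this second interval. By \eqref{est}, and for $A$ large, it follows that $\|\Xi(t_0+2\tau)\|_\cV\le r^{1+\gamma}$.

Write $J=[T_1,T_2]$ and define
\[
\tau_n=\tau_0(1+\gamma)^{-n/8},\qquad2\sum_{n\ge0}\tau_n=T_2-T_1,\qquad r_n^\gamma=e^{-A/\tau_n^8}.
\]
Then $r_{n+1}=r_n^{1+\gamma}$. If $\|\Xi(T_1)\|_\cV\le r_0$, we can perform the double step with $(\tau_n,r_n)$ for $n=0,1,\dots$ Since $\sum r_n^\gamma<\infty$, we obtain $w\in L^2$ and $\Xi\in\cE(J)$ with $\Xi(T_2)=0$. After $T_2$ we take $w=0$ and $U=\overline U$.

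Finally, let $\|U_0-\overline U_0\|\le\delta$ and start with $w=0$. By (R2), $\|\Xi\|_\cV\le C\delta$ at some time in $(T_1/2,T_1)$. Continuing from there with the strong solution, we get $\|\Xi(T_1)\|_\cV\le r_0$ if $\delta$ is small.
\end{proof}

\section{Proof of Theorem~\ref{t1}}\label{s3}

We first work in an algebraic setting. A \emph{generic solution} consists of a field $\LL\supset\R$ with commuting $\R$-linear derivations $\partial_t,\partial_1,\dots,\partial_N$, elements $y\in\LL^N$ and $p\in\LL$, and an $\R$-algebra homomorphism $g\mapsto g(u)$ from the analytic functions on $\R^m$ to $\LL$. The images of the coordinates are denoted $u_j$, and we write $g_{,j}=\partial g/\partial s_j$. We require that:
\begin{itemize}
\item $\partial(g(u))=\sum_jg_{,j}(u)\,\partial u_j$ for each of the derivations $\partial$;
\item the differential equations in \eqref{sys} hold in $\LL$, with $w=0$;
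\item $P[y,u]\neq0$ for every nonzero $P\in\mathcal R$.
\end{itemize}

\begin{lemma}\label{alg}
Assume \eqref{H} and consider a generic solution. Let $(\varphi,\pi,\zeta)$ have entries in $\LL$ and satisfy the equations \eqref{adj}, with $(y,u)$ in place of $(\overline y,\overline u)$. If $a\cdot\varphi+b\cdot\zeta=0$, then $Y=0$.
\end{lemma}

\begin{proof}
\textsc{Step 1. Differentials.} Let $\mathcal K$ be the quotient of the $\LL$-vector space of K\"ahler differentials of $\LL$ over $\R$ by the span of the elements
\[
\varrho_g=\dd(g(u))-\sum_jg_{,j}(u)\,\dd u_j.
\]
The derivations act on differentials by $\partial(\alpha\,\dd\beta)=\partial\alpha\,\dd\beta+\alpha\,\dd\partial\beta$; see \cite{Jo}. Since $\partial\varrho_g=\sum_j(\partial u_j)\varrho_{g_{,j}}$, they act on $\mathcal K$. They commute with each other and with $\dd$.

The elements $\partial^\beta\dd y_i$ ($i<N$) and $\partial^\beta\dd u_j$, $\beta\in\mathbb N^N$, are linearly independent over $\LL$. Indeed, the partial derivative with respect to one of the variables $\partial^\beta y_i$, $\partial^\beta u_j$ is a derivation of $\mathcal R$. As $\mathcal R$ embeds in $\LL$ and the characteristic is zero, it extends to a derivation of $\LL$. The associated linear form vanishes on every $\varrho_g$, and these forms are dual to the elements in question.

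The ring $\mathcal D=\LL[\partial_1,\dots,\partial_N]$ of spatial differential operators is a Noetherian domain, so it has a skew field of fractions $\cQ$ \cite[Chapter~2]{MR}. The order extends to $\cQ$ by $\ord(A^{-1}B)=\ord B-\ord A$, with $\ord0=-\infty$. The principal symbol extends multiplicatively, with values in $\LL(\xi_1,\dots,\xi_N)$. In our convention, $\Delta$ has the symbol $|\xi|^2=\sum\xi_i^2$. The order of a matrix is the largest order of its entries.

Time differentiation of the coefficients extends to a derivation $A\mapsto A_t$ of $\cQ$ that does not raise the order. We work in the left $\cQ$-vector space $\cQ\otimes_{\mathcal D}\mathcal K$, where $\partial_t(A\otimes\varrho)=A_t\otimes\varrho+A\otimes\partial_t\varrho$. Clearing denominators, we see that the components of the column
\[
\Phi=(\dd y_1,\dots,\dd y_{N-1},\dd u_1,\dots,\dd u_m)
\]
are linearly independent over $\cQ$. Moreover, $\dd y_N=-\partial_N^{-1}\sum_{i<N}\partial_i\dd y_i$.

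\smallskip
\textsc{Step 2. The differentiated equations.} Apply $\dd$ to the state and adjoint equations. Then remove $\dd p$ and $\dd\pi$ by applying $\PP=\mathrm{Id}-\Delta^{-1}\nabla\,\mathrm{div}$, which is a matrix of order zero over $\cQ$. We find
\[
\partial_t\Phi=(\Lambda_+\Delta+G_+)\Phi,\qquad\partial_t\dd Z=(-\Lambda_-\Delta+G_-)\dd Z-\mathsf C\Phi.
\]
Here $\Lambda_+=\mathrm{diag}(\nu\,\mathrm{Id}_{N-1},\Lambda)$, $\Lambda_-=\mathrm{diag}(\nu\,\mathrm{Id}_N,\Lambda)$ and $\ord G_\pm\le1$. The matrix $\mathsf C$ has order at most zero and is given by
\[
\mathsf C\Phi=\Big(\PP\Big[(D\varphi)\dd y+\sum_l\nabla\zeta_l\,\dd u_l\Big],\ \Big(\nabla\zeta_j\cdot\dd y+\sum_lH_{jl}\,\dd u_l\Big)_j\Big),
\]
where $H_{jl}=k_{j,l}(u)\cdot Z$. Since the diagonal entries of $\Lambda_\pm$ are positive, we can define
\[
\Gamma_{il}=-\frac{\mathsf C_{il}\,\Delta^{-1}}{(\Lambda_-)_{ii}+(\Lambda_+)_{ll}},\qquad\Psi=\dd Z-\Gamma\Phi.
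\]
Then $\ord\Gamma\le-2$ and $\partial_t\Psi=(-\Lambda_-\Delta+G_-)\Psi+\mathsf C'\Phi$, with
\[
\mathsf C'=(-\Lambda_-\Delta+G_-)\Gamma-\Gamma(\Lambda_+\Delta+G_+)-\Gamma_t-\mathsf C.
\]
The terms of order zero cancel, so $\ord\mathsf C'\le-1$.

\smallskip
\textsc{Step 3. Linear relations.} We claim that, for rows $A$ and $B$ over $\cQ$,
\begin{equation}\label{gap}
A\Phi+B\Psi=0\quad\Longrightarrow\quad\ord A\le\ord B-3.
\end{equation}
The relations $(A,B)$ form a left $\cQ$-vector space. By Step~1, the projection $(A,B)\mapsto B$ is injective on it. Hence $A=BM_0$ for a fixed matrix $M_0$, and all relations satisfy
\begin{equation}\label{bound}
\ord A\le\ord B+C_0
\end{equation}
with the same constant $C_0$.

Suppose that a relation has $A\ne0$, $\ord A=j$ and $\ord B\le j'\le j+2$. Let $\mathsf a\ne0$ be the symbol of order $j$ of $A$, and $\mathsf b$ the symbol of order $j'$ of $B$, possibly zero. Applying $\partial_t+\mu\Delta$ with $\mu>0$, we get the relation
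\begin{align*}
A'&=A_t+\mu\Delta A+A(\Lambda_+\Delta+G_+)+B\mathsf C',\\
B'&=B_t+\mu\Delta B+B(-\Lambda_-\Delta+G_-).
\end{align*}
Since $\ord(B\mathsf C')\le j+1$, the row $A'$ has order exactly $j+2$, with symbol $|\xi|^2\mathsf a(\mu+\Lambda_+)$. The row $B'$ has order at most $j'+2$, and its symbol of that order is $|\xi|^2\mathsf b(\mu-\Lambda_-)$. The operation can thus be repeated.

Let $\mu$ run through the $n=N+m$ diagonal entries of $\Lambda_-$. The product of the matrices $\mu-\Lambda_-$ is zero. This cycle therefore raises $\ord A$ by exactly $2n$ and $\ord B$ by at most $2n-1$. Repeating it contradicts \eqref{bound}, and \eqref{gap} is proved.

In terms of $\dd Z$, the claim reads
\begin{equation}\label{gap2}
A\Phi+B\,\dd Z=0\quad\Longrightarrow\quad\ord(A+B\Gamma)\le\ord B-3.
\end{equation}

\smallskip
\textsc{Step 4. Freezing the coefficients.} Let $k:\R^m\to\R^{N+m}$ be analytic. We show that
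\begin{equation}\label{freeze}
\nabla(k(u)\cdot Z)=0\quad\Longrightarrow\quad k(s)\cdot Z=k(u)\cdot Z\ \text{ for all }s\in\R^m.
\end{equation}
As $\partial_1$ is invertible in $\cQ$, the hypothesis gives
\[
0=\dd(k(u)\cdot Z)=\sum_l(k_{,l}(u)\cdot Z)\,\dd u_l+k(u)\cdot\dd Z.
\]
By \eqref{gap2}, the coefficients $k_{,l}(u)\cdot Z$ have order at most $-2$. They belong to $\LL$, so they vanish. By induction, $(\partial_s^\beta k)(u)\cdot Z=0$ for all $|\beta|\ge1$.

Let $S_k$ be the span of the vectors $k(s)-k(0)$. The maps $\partial_s^\beta k$, $|\beta|\ge1$, take values in $S_k$, and by analyticity their values at $0$ span $S_k$. Select some of them whose values at $0$ form a basis. Their determinant in this basis is a nonzero analytic function, so its value at $u$ is nonzero in $\LL$. Hence $\ell\cdot Z=0$ for all $\ell\in S_k$, which gives \eqref{freeze}.

\smallskip
\textsc{Step 5. Conclusion.} Consider the real vector space
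\[
\mathcal W=\{\ell=(\alpha,\beta)\in\R^N\times\R^m:\ \nabla(\ell\cdot Z)=0\},
\]
which contains $(a,b)$. If $\ell\in\mathcal W$, then $\ell\cdot\dd Z=0$. By \eqref{gap2}, the symbol of order $-2$ of $\ell\Gamma$ vanishes. Let $\PP(\xi)$ be the orthogonal projection onto $\xi^\perp$. The column of $\dd u_l$ gives
\begin{equation}\label{c1}
\frac{\alpha\cdot\PP(\xi)\nabla\zeta_l}{\nu+\kappa_l}+\sum_j\frac{\beta_jH_{jl}}{\kappa_j+\kappa_l}=0\qquad(\xi\in\R^N\setminus\{0\}),
\end{equation}
and the columns of the $\dd y_i$ give
\begin{equation}\label{c2}
\frac{\alpha\cdot\PP(\xi)(D\varphi)\eta}{2\nu}+\sum_j\frac{\beta_j\,\eta\cdot\nabla\zeta_j}{\kappa_j+\nu}=0\qquad(\xi,\eta\in\R^N,\ \xi_N\neq0,\ \eta\perp\xi).
\end{equation}

Suppose first that $\mathcal W=\{0\}\times E'$. Then $a=0$ and $b\in E'$. By \eqref{c2}, $E'$ is invariant under $(\Lambda+\nu)^{-1}$, hence under $\Lambda$. For $\beta\in E'$, multiply the equations for the $\zeta_j$ by $\beta_j$, add, and take the gradient. Since $\nabla(\beta\cdot\zeta)=\nabla(\Lambda\beta\cdot\zeta)=0$, we obtain $\nabla(\sum_j\beta_jk_j(u)\cdot Z)=0$. By \eqref{freeze}, $(F'(s)\beta,f'(s)\beta)\in\mathcal W$ for all $s$. Thus $f'(s)E'\subset E'$ and $F'(s)E'=\{0\}$. It follows that $E\subset E'$, and \eqref{H} is contradicted.

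Consequently, $\mathcal W$ contains some $(\alpha,\beta)$ with $\alpha\ne0$. The choice $\xi=\alpha$ shows that the sum in \eqref{c1} is zero, so $\PP(\xi)\alpha\cdot\nabla\zeta_l=0$ for all $\xi\neq0$. For every unit vector $e$, the vector $(\alpha\cdot e)e$ is of the form $\PP(\xi)\alpha$. Hence $\nabla\zeta=0$.

Next, take $\eta=\PP(\xi)\alpha$ in \eqref{c2}. This gives $\eta\cdot(D\varphi)\eta=0$ when $\xi_N\ne0$, and then for all $\xi\neq0$, the identity being rational. Thus $e\cdot(D\varphi)e=0$ whenever $\alpha\cdot e\ne0$, and $D\varphi=0$.

Finally, the gradient of the equation for $\zeta_j$ reduces to $\nabla(k_j(u)\cdot Z)=0$. By \eqref{freeze}, $Y^0=0$ and $\nabla(k_j(0)\cdot Z)=0$.
\end{proof}

We now return to smooth solutions. Let $\mathcal L(\varphi,\pi,\zeta)$ be the linear differential operator whose components are the equations in \eqref{adj} and the expression $a\cdot\varphi+b\cdot\zeta$.

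\begin{proposition}\label{solv}
Assume \eqref{H}. There is a nonzero $P\in\mathcal R$ with the following property. Let $(\overline y,\overline p,\overline u)$ be a smooth solution of the uncontrolled equations in an open subset of $\R^{N+1}$, with $P[\overline U]\not\equiv0$. Then, on some nonempty open subset, there is a differential operator $\mathcal M$ with smooth coefficients such that $Y=\mathcal M\mathcal L(\varphi,\pi,\zeta)$ for all smooth $(\varphi,\pi,\zeta)$.
\end{proposition}

\begin{proof}
Suppose not. For each $P\ne0$, choose a local solution for which $P[\overline U]$ has no zero and no such $\mathcal M$ exists on any open subset.

Regard the space-time derivatives of order at most $k$ of the components of $\mathcal L$ as linear forms in the derivatives of $(\varphi,\pi,\zeta)$ of order at most $k+2$. Let $A_k$ be their matrix, and let $A_k^+$ be obtained by adding the rows of $Y$. Both matrices have constant rank on some open subset. If these ranks were equal, Cramer's rule would provide $\mathcal M$ locally. Hence $\operatorname{rank}A_k^+>\operatorname{rank}A_k$ on this subset.

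Take Taylor series at one of its points, and view them in the fraction field $\mathbb F$ of $\R[[x_1,\dots,x_N,t]]$. The ranks over $\mathbb F$ are the same as these constant ranks. For each pair $(P,k)$, we have thus found a solution in $\mathbb F$ that obeys the chain rule, with $P[\overline U]\ne0$, and for which some row of $Y$ lies outside the row space of $A_k$. The last two properties remain true for all divisors of $P$ and all smaller values of $k$.

The pairs $(P,k)$ form a directed set for divisibility and the usual order. Choose an ultrafilter containing all its final segments, and let $\mathbb K$ be the corresponding ultrapower of $\mathbb F$, with the derivations acting componentwise. Our family defines a generic solution in $\mathbb K$. Ranks are determined by finitely many minors, so $\operatorname{rank}A_k^+>\operatorname{rank}A_k$ over $\mathbb K$ for every $k$. This means that some row of $Y$ has a nonzero class in the left module
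\[
\mathsf M=\mathbb K[\partial_t,\partial_1,\dots,\partial_N]^{N+1+m}\big/\langle\text{rows of }\mathcal L\rangle.
\]
The symmetric algebra of the $\mathbb K$-vector space $\mathsf M$ is a polynomial ring. The derivations extend to it by the Leibniz rule, and then to its fraction field $\LL$. In $\LL$, the classes of the basis vectors give a solution of $\mathcal L(\varphi,\pi,\zeta)=0$ with $Y\ne0$. This contradicts Lemma~\ref{alg}.
\end{proof}

Let us prove Theorem~\ref{t1} with this $P$.

(i) By Proposition~\ref{solv}, there are a ball $\omega\Subset\cO$ and an interval $J$ such that $\cB Z=a\cdot\varphi+b\cdot\zeta$ determines $Y$ on $\omega\times J$. Let $I$, $r$ and $\Xi_0$ be as in Lemma~\ref{iter}. Apply Lemma~\ref{hb} with $l=0$, $\mu=1$, $\varepsilon=r^{1/3}$, and take $w=\eta$. Then $\|w\|_{L^2}\le Kr^{2/3}$. If $A$ is large, the nonlinear solution exists on $I$ and $\|\Xi\|_{\cE(I)}\le Kr^{2/3}$. From \eqref{dual}, \eqref{approx} and \eqref{est},
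\[
\|\Xi(t_0+\tau)\|\le\varepsilon r+C\|\Xi\|_{\cE(I)}^2\le Kr^{4/3}.
\]
For $A$ large we have $K\le r^{-\gamma}$. Thus \eqref{step} holds and Lemma~\ref{iter} applies.

(ii) The set is open by (R1). By (R3), it contains every smooth compactly supported datum with $P[\overline U_0](x^0)\ne0$, where $x^0\in\cO$ is fixed.

These data are dense. Indeed, $P$ is a nonzero analytic function of finitely many variables, so it is nonzero on a dense set. These variables can be adjusted independently at $x^0$, by small amounts. Take a cut-off $\chi$ equal to one near $x^0$ and small polynomials $q_i$, $\tilde q_j$. Add $\chi\tilde q_j$ to $u_j$, $\partial_N(\chi q_i)$ to $y_i$ for $i<N$, and $-\sum_{i<N}\partial_i(\chi q_i)$ to $y_N$.

The last assertion of the theorem follows by intersecting these open dense sets over a countable base of balls $\cO$ and over $T=1/n$. \qed

\section{Proof of Theorem~\ref{t2}}\label{s4}

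Under \eqref{lin}, we have $Y=(D\varphi,\nabla\zeta,\nabla\varphi_N,\nabla(h\cdot\varphi))$. We first allow a symmetric stress as an additional control, which amounts to observing $D\varphi$.

\begin{lemma}\label{level}
Under the assumptions of Theorem~\ref{t2}, $\cB Z=(\zeta_1,D\varphi)$ determines $Y$ on some $\omega\times J$ with $\omega\Subset\cO$.
\end{lemma}

\begin{proof}
We work near the point given in the statement. Write $g\simeq g'$ if $g-g'$ is a fixed differential operator with smooth coefficients applied to $\cB Z$.

The equation for $\zeta_1$ gives $\varphi_N\simeq0$. Together with $D\varphi\simeq0$, this implies $\partial_N\varphi\simeq0$, whence $R_{iN}\simeq0$ and $X_i\varphi\simeq\partial_i\varphi$ for $i<N$. If $N=2$, then $\nabla\varphi\simeq0$. In both dimensions $\nabla^2\varphi\simeq0$, by \eqref{korn}. Therefore
\begin{equation}\label{Xphi}
X^\beta\varphi\simeq0\qquad\text{for }|\beta|\ge N-1.
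\end{equation}
Moreover, \eqref{curl} with $l=N$ shows that $X_i\zeta_2\simeq0$ for $1\le i<N$.

Set $X_N=(\partial_N\overline c)^{-1}\partial_N$ and $X_0=\partial_t-\overline c_tX_N$. The fields $X_0,\dots,X_N$ commute, since they are the coordinate fields of $(t,x_1,\dots,x_{N-1},\overline c)$. Hence
\[
g_0=X_0\zeta_2,\qquad g_1=X_N\zeta_2,\qquad g_2=X_N^2\zeta_2
\]
satisfy $X_ig_j\simeq0$ for $1\le i<N$. It follows that
\[
\zeta_{2,t}=g_0+g_1\overline c_t,\qquad\nabla\zeta_2\simeq g_1\nabla\overline c,\qquad\Delta\zeta_2\simeq g_1\Delta\overline c+g_2|\nabla\overline c|^2.
\]
As $\overline c_t+\overline y\cdot\nabla\overline c=\kappa_2\Delta\overline c$, the equation for $\zeta_2$ becomes
\[
g_0+2\kappa_2g_1\Delta\overline c+\kappa_2g_2|\nabla\overline c|^2+h\cdot\varphi\simeq0.
\]
Apply $X^\beta$ and $X^{\beta'}$ and use \eqref{Xphi}. We get a linear system for $(g_1,g_2)$, which is invertible by \eqref{expl}. Thus $g_1\simeq0$ and $\nabla\zeta_2\simeq0$. The gradient of the equation for $\zeta_2$ then gives $\nabla(h\cdot\varphi)\simeq0$.
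\end{proof}

It remains to check the hypothesis of Lemma~\ref{iter}. Following \cite[Section~3.1]{HLZZ}, we produce the stress by means of an oscillating vertical force. We then produce this force by heating. Translate time so that $I=(0,\tau)$, and put $\lambda=r^{1/16}$.

\smallskip
$\bullet$ \textsc{The linear controls.} Use Lemma~\ref{hb} with $l=13$, $\mu=1/4$ and $\varepsilon=\lambda$. We obtain a scalar $w_0$ and a matrix $\Theta$, which can be taken symmetric, such that
\begin{equation}\label{w0}
\Big|(\Xi_0,Z(0))+\iint(w_0\zeta_1+\Theta:D\varphi)\Big|\le\lambda r\|Z(\tau)\|.
\end{equation}
They satisfy $\|(w_0,\Theta)\|_{C^{10}}\le M:=K_0\lambda^{-1/4}r$, where $K_0\ge1$ is a fixed quantity of type $K$. Note that
\begin{equation}\label{M}
r\le M,\qquad\lambda^8\le\sqrt M\le K\lambda^7.
\end{equation}

\smallskip
$\bullet$ \textsc{The waves.} Choose finitely many orthonormal bases of $\R^N$, whose vectors $v_1,v_2,\dots$ satisfy $0<|v_k\cdot e_N|<1$ and are such that the $v_k\otimes v_k$ span the symmetric matrices. The sum of all the $v_k\otimes v_k$ is a multiple of the identity. Hence there are affine functions $\mu_k$, with $\mu_k(S)\ge1$ for $|S|\le1$, such that $\sum_k\mu_k(S)v_k\otimes v_k=S$ modulo $\R\,\mathrm{Id}$ for every symmetric $S$.

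Let $\chi_1$ be a cut-off supported in $\cO\times(0,5\tau/8)$ and equal to one on $\overline\omega_1\times[\tau/8,\tau/2]$. The amplitudes $A_k=\chi_1\sqrt{M\mu_k(\Theta/M)}$ satisfy
\[
\|A_k\|_{C^{10}}\le K\sqrt M,\qquad\sum_kA_k^2\,v_k\otimes v_k=\Theta\quad\text{modulo }\R\,\mathrm{Id}.
\]
Let $n_k$ be the unit vector along $e_N-(v_k\cdot e_N)v_k$, so that $\PP(n_k)e_N=(v_k\cdot e_N)v_k$. With $\vartheta_k=n_k\cdot x/\lambda+kt/\lambda^2$, define
\[
\phi=-2\lambda^2\sum_k\frac{A_k\cos\vartheta_k}{v_k\cdot e_N},\qquad W=e_N\Delta\phi-\nabla\partial_N\phi,\qquad g=(\partial_t-\nu\Delta)\Delta\phi.
\]
Then $\nabla\cdot W=0$, the field $W_t-\nu\Delta W-ge_N$ is a gradient, and
\begin{equation}\label{W}
W=2\sum_kA_kv_k\cos\vartheta_k+O(K\sqrt M\lambda)\quad\text{uniformly}.
\end{equation}

\smallskip
$\bullet$ \textsc{The linear response.} Let $\Xi^1=(v^1,z^1)$ solve \eqref{linsys} with $G=(ge_N,0)$ and zero initial value. The function $g$ is a finite sum of terms $Be^{\pm i\vartheta_k}$ with $|\partial_t^jB|\le K\sqrt M\lambda^{-2}$ for $j\le6$. Six integrations by parts in time, with \eqref{smooth} and \eqref{M}, give
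\begin{equation}\label{osc}
\Big|\iint g\varphi_N\Big|\le K\sqrt M\lambda^{10}\|Z(\tau)\|\le KM\lambda\|Z(\tau)\|.
\end{equation}
The same argument on $(0,3\tau/4)$ shows that $\|\Xi^1(3\tau/4)\|\le KM\lambda$. By parabolic smoothing,
\begin{equation}\label{tail}
\|\Xi^1\|_{\cE((7\tau/8,\tau))}\le KM\lambda.
\end{equation}

The difference $\Xi^1-(W,0)$ solves \eqref{linsys} with zero initial value and the source
\[
-\big((\overline y\cdot\nabla)W+(W\cdot\nabla)\overline y,\ (W\cdot\nabla)\overline u\big).
\]
This is a sum of terms $Be^{\pm i\vartheta_k}$, compactly supported in time, with $|B|+|B_t|\le K\sqrt M/\lambda$. Test with the adjoint solution that has zero final value and an arbitrary source of norm one in $L^2$. This solution is bounded in $H^1(I;L^2)$, so one integration by parts in time yields
\begin{equation}\label{near}
\|\Xi^1-(W,0)\|_{L^2(\Omega\times I)}\le K\sqrt M\lambda.
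\end{equation}

\smallskip
$\bullet$ \textsc{The nonlinear response.} Let $\widetilde\Xi=(\tilde v,\tilde z)$ solve \eqref{linsys} with initial value $\Xi_0$ and $G=(ge_N,w_0,0)+\cN(\widetilde\Xi)$. It exists if $A$ is large. By \eqref{est},
\[
\|\Xi^1\|_{\cE(I)}+\|\widetilde\Xi\|_{\cE(I)}\le K\sqrt M\lambda^{-2},\qquad\|\widetilde\Xi-\Xi^1\|_{\cE(I)}\le KM\lambda^{-4}.
\]
Hence $\|\cN(\widetilde\Xi)-\cN(\Xi^1)\|_{L^2}\le KM^{3/2}\lambda^{-6}\le KM\lambda$.

Let $\|Z(\tau)\|=1$. Since $F$ is linear and $f=0$, we have $\cN(\Xi^1)=-(v^1\cdot\nabla)\Xi^1$. On $(7\tau/8,\tau)$ we use \eqref{tail}. On $(0,7\tau/8)$ we integrate by parts in space and use \eqref{smooth} and \eqref{near}. This gives
\[
\iint\cN(\widetilde\Xi)\cdot Z=\iint W\otimes W:\nabla\varphi+O(KM\lambda).
\]
By \eqref{W}, $W\otimes W$ is the sum of $2\sum_kA_k^2v_k\otimes v_k$, of terms whose time frequencies are nonzero integer multiples of $\lambda^{-2}$, and of $O(KM\lambda)$. Integrating by parts in time and using $\nabla\cdot\varphi=0$, we find
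\[
\iint\cN(\widetilde\Xi)\cdot Z=\iint\Theta:D\varphi+O(KM\lambda).
\]
Inserting this in \eqref{dual}, and using \eqref{w0} and \eqref{osc}, we conclude that
\[
\|\widetilde\Xi(\tau)\|\le\lambda r+KM\lambda\le Kr^{1+3/64}.
\]

\smallskip
$\bullet$ \textsc{Removing the force.} Add $g$ to the temperature; that is, set
\[
\Xi=\widetilde\Xi+(0,g,0),\qquad w=w_0+g_t-\kappa_1\Delta g+(\overline y+\tilde v)\cdot\nabla g.
\]
Then $\overline U+\Xi$ solves the equations in \eqref{sys} on $I$ with the heat source $w$, which is supported in $\cO\times I$. The functions $\Xi$ and $\widetilde\Xi$ agree at both ends of $I$, and
\[
\|w\|_{L^2}+\|\Xi\|_{\cE(I)}\le K\sqrt M\lambda^{-4}\le K\lambda^3.
\]
For $A$ large we have $K\le r^{-\gamma}$, so \eqref{step} holds. Lemma~\ref{iter} completes the proof. \qed

\section{Proof of Theorem~\ref{t3}}\label{s5}

(i) If \eqref{H} fails, then $a=0$ and $F'(s)E=\{0\}$ for all $s$. Let $\Pi$ be the orthogonal projection onto $E^\perp$. It commutes with the symmetric matrix $\Lambda$, and
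\[
\Pi b=0,\qquad F(s)=F(\Pi s),\qquad\Pi f(s)=\Pi f(\Pi s).
\]
Whatever the control, $(y,\Pi u)$ is therefore a state of a closed uncontrolled system of the form \eqref{sys}.

Take $U_0=\overline U_0+(v_0,0)$, with $v_0\ne0$ small in $\mathbf V$. By (R1) and (R2), the reduced system has a unique state on $[0,T]$, and this state is strong. Let $\Xi$ be its difference with $(\overline y,\Pi\overline u)$. On each interval $[\varepsilon,T]$ we have
\[
\|\Xi_t+\mathcal A\Xi\|\le C_\varepsilon\|\mathcal A^{1/2}\Xi\|,
\]
where $\mathcal A$ is the positive self-adjoint operator formed by the Stokes and diffusion operators. For such an inequality, $\Xi(T)=0$ implies $\Xi=0$ on $[\varepsilon,T]$, by backward uniqueness \cite{BT}. Letting $\varepsilon\to0$, we would get $v_0=0$, a contradiction.

(ii) For every control, $c=e\cdot u$ solves $c_t-\kappa_1\Delta c+y\cdot\nabla c=0$. In particular, $e\cdot\overline u\equiv0$. Take $U_0=\overline U_0+(0,\delta e)$ with $\delta>0$, so that $c(0)=\delta$ and $c\ge0$. Let $0\not\equiv\chi\in C_c^\infty(\Omega)$ and $L=\log(c+\varepsilon)$. Testing the equation with $\chi^2/(c+\varepsilon)$, we get
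\begin{align*}
\frac d{dt}\int_\Omega\chi^2L&=\int_\Omega\big(\kappa_1\chi^2|\nabla L|^2-2\kappa_1\chi\nabla\chi\cdot\nabla L-\chi^2y\cdot\nabla L\big)\\
&\ge-C(1+\|y\|^2).
\end{align*}
Thus $\int_\Omega\chi^2\log(c(T)+\varepsilon)$ stays bounded below as $\varepsilon\to0$. Hence $c(T)\not\equiv0$, and the target is not reached. \qed

\section{Final comments and questions}\label{s6}

\subsection{Two controls and all trajectories}
In \eqref{lin}, allow a second control in the equation for $c$. Then $\cB Z=(\zeta_1,\zeta_2,D\varphi)$ determines $Y$ along every trajectory, because the equations for $\zeta_1$ and $\zeta_2$ give $\varphi_N$ and $h\cdot\varphi$. The rest of Section~\ref{s4} is unchanged. In smooth domains, the conclusion of \cite[Theorem~1.3]{FS} therefore holds without its geometric hypotheses. By Theorem~\ref{t3}(ii), when $\kappa_1=\kappa_2$, two is the least number of controls that serves for all trajectories.

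\subsection{The exceptional trajectories}
Condition \eqref{expl} cannot in general be replaced by $\overline c\not\equiv0$. Take $h=e_N$ and $\kappa_1=\kappa_2=1$, and let $(\lambda_1,\phi_1)$ be the first Dirichlet eigenpair of $-\Delta$. Then $\overline y=0$, $\overline c=-\overline\theta=e^{-\lambda_1t}\phi_1$ is a trajectory. Every state satisfies $\|c(T)\|\le e^{-\lambda_1T}\|c(0)\|$, so this trajectory cannot be reached from $c(0)=(1-\delta)\phi_1$, $0<\delta<1$.

We do not have a complete description of the trajectories that are not controllable. It would also be useful to know an explicit $P$ for general $m$.

\subsection{Regularity of the data}
We have used a $C^\infty$ boundary and analytic couplings, whereas \cite{FS} needs only a $C^2$ boundary and $C^1$ couplings. Analyticity enters through the integral domain $\mathcal R$ and through Step~4 of Lemma~\ref{alg}. We do not know whether \eqref{H} remains sufficient for generic controllability when $F$ and $f$ are merely smooth.

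\section{Appendix}

We prove Proposition~\ref{obs}. As in \cite{CG,Ca}, we apply Carleman inequalities to derivatives of the solution, and use regularity estimates to compensate for the lack of boundary conditions. Translate time so that $I=(0,\tau)$.

\smallskip
$\bullet$ \textsc{Weights and basic inequalities.} By \cite{FI}, there is a smooth function on $\overline\Omega$ that is positive in $\Omega$, vanishes on $\partial\Omega$, and has all its critical points in $\omega$. Extend it across $\partial\Omega$ and add a small constant $\epsilon$. We obtain a smooth domain $\Omega'\Supset\Omega$ and a function $\eta^0$ with the same properties in $\Omega'$, such that $\Omega=\{\eta^0>\epsilon\}$. Set
\[
\alpha(x)=e^{2\lambda\|\eta^0\|_\infty}-e^{\lambda\eta^0(x)},\qquad\sigma(t)=\frac s{t^4(\tau-t)^4},\qquad\rho=e^{-\sigma\alpha_*},
\]
where $\alpha_*$ is the value of $\alpha$ on $\partial\Omega$. Then $e^{-\sigma\alpha}\ge\rho$ in $\Omega$ and $e^{-\sigma\alpha}\le\rho$ in $\Omega'\setminus\Omega$.

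We recall the classical parabolic and elliptic Carleman inequalities; see \cite{FI}, and \cite{FGIP1} for this time weight. Let $\kappa>0$ and fix $\lambda$ large. There are $C$ and $s_0\ge1$, independent of $\tau\le1$, such that, for $s\ge s_0$ and smooth $g$ vanishing on $\partial\Omega'$,
\begin{equation}\label{carl}
\begin{aligned}
\iint_{\Omega'\times I}e^{-2\sigma\alpha}(\sigma^3|g|^2+\sigma|\nabla g|^2)\le{}&C\iint_{\Omega'\times I}e^{-2\sigma\alpha}|g_t+\kappa\Delta g|^2\\
&+C\iint_{\omega\times I}e^{-2\sigma\alpha}\sigma^3|g|^2.
\end{aligned}
\end{equation}
The same inequality holds at each fixed time, with $\Delta g$ in place of $g_t+\kappa\Delta g$.

Write $[g]_k=\iint_{\Omega\times I}\sigma^ke^{-2\sigma\alpha}|g|^2$ and $|g|_\omega^2=\iint_{\omega\times I}|g|^2$. Let $g$ be smooth in $\overline\Omega\times\overline I$, with no boundary condition. Extend it to a function compactly supported in $\Omega'$, by an operator bounded in $L^2$ and in $H^2$. The weights $\sigma^ke^{-2\sigma\alpha}$ are uniformly bounded. Hence \eqref{carl}, and its elliptic version multiplied by $\sigma$, give
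\begin{align}
[\nabla g]_1+[g]_3&\le C\Big([g_t+\kappa\Delta g]_0+|g|_\omega^2+\int_I\rho^2(\|g_t\|^2+\|g\|_{H^2}^2)\Big),\label{A1}\\
[\nabla g]_2&\le C\Big([\Delta g]_1+|g|_\omega^2+\int_I\sigma\rho^2\|g\|_{H^2}^2\Big).\label{A2}
\end{align}
Since $\partial_n\eta^0\le0$ on $\partial\Omega$, we also have $\int_\Omega\nabla\cdot(e^{-2\sigma\alpha}|g|^2\nabla\eta^0)\le0$. Expanding and using Young's inequality, we find, for large $s$,
\begin{equation}\label{A3}
[g]_{k+2}\le C\big([\nabla g]_k+|g|_\omega^2\big).
\end{equation}

\smallskip
$\bullet$ \textsc{An estimate of $Y$.} Put
\[
\mathsf O=\sum_{j\le3}|\nabla^jY|_\omega^2,\qquad\mathsf E=\int_I\rho^2\big(\|Z\|_{H^6}^2+\sigma\|Z\|_{H^5}^2+\|Z_t\|_{H^4}^2\big).
\]
By \eqref{korn}, $\mathsf O$ bounds the local terms in $\nabla^jZ$ for $2\le j\le4$.

Let $V=\nabla^3(R,\nabla\zeta)$. Differentiate three times the equation \eqref{curl} and the gradient of the equations for $\zeta$. Each component $g$ of $V$ then satisfies, with its own diffusivity $\kappa$,
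\[
|g_t+\kappa\Delta g|\le C\Big(|\nabla V|+\sum_{j\le3}|\nabla^jY|\Big).
\]
For large $s$, \eqref{A1} gives
\[
[\nabla V]_1+[V]_3\le C\Big(\sum_{j\le3}[\nabla^jY]_0+\mathsf O+\mathsf E\Big).
\]
Since $\Delta\varphi_l=\sum_i\partial_iR_{il}$, we have $|\Delta\nabla^3\varphi|\le C|\nabla V|$. Applying \eqref{A2} to $\nabla^3\varphi$, and recalling that $\nabla^4\zeta$ is part of $V$, we get
\[
[\nabla^4Z]_2\le C\Big(\sum_{j\le3}[\nabla^jY]_0+\mathsf O+\mathsf E\Big).
\]
Now $\nabla^3Y^1$ is a linear function of $\nabla^4Z$, and $\nabla Y^0$ is part of $Y^1$. Repeated use of \eqref{A3} therefore gives
\[
\sum_{j\le3}[\nabla^jY]_{8-2j}\le C\big([\nabla^4Z]_2+\mathsf O\big).
\]
For large $s$, the last two inequalities imply $[Y]_8\le C(\mathsf O+\mathsf E)$. As $Z$ vanishes on $\partial\Omega$ and $\|D\varphi\|^2=2\|\nabla\varphi\|^2$, Poincar\'e's inequality gives $\|Z\|\le C\|Y\|$. Hence
\begin{equation}\label{A4}
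\int_I\sigma^8\rho^2\|Z\|^2\le C(\mathsf O+\mathsf E).
\end{equation}

\smallskip
$\bullet$ \textsc{Absorbing the remainder.} For $s\ge1$ and $\tau\le1$, we have $|\rho^{(j)}|\le C_j\sigma^{5j/4}\rho$. By interpolation,
\[
\sigma\|Z\|_{H^5}^2\le C\big(\|Z\|_{H^6}^2+\sigma^6\|Z\|^2\big).
\]
Use \eqref{reg} for $\rho$ with $k=3$ and for $\rho'$ with $k=2$. We obtain
\[
\mathsf E\le C\int_I\sigma^{15/2}\rho^2\|Z\|^2\le Cs^{-1/2}\int_I\sigma^8\rho^2\|Z\|^2.
\]
Thus $\mathsf E$ is absorbed in \eqref{A4} for a fixed large $s$, independent of $\tau$. On $(\tau/4,3\tau/4)$ we have $\rho\ge e^{-C/\tau^8}$ and $\|Z(0)\|\le C\|Z(t)\|$. Consequently $\|Z(0)\|^2\le K\,\mathsf O$, which is Proposition~\ref{obs}. \qed

\end{document}
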